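# Sharp Higher-Order Singular-Value Derivatives of Real Rectangular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical formulas for the $n$-th derivative of a singular value have exponentially many terms, and the cancellation among them hides its size. We prove that the derivatives of all orders $n\ge2$ of $\sigma_1+\dots+\sigma_k$ in a given direction are averages, against one probability measure, of those of an explicit family of $2\times2$ problems. The only hypothesis is $\sigma_k>\sigma_{k+1}$. This gives the exact norm of every derivative of $\sigma_1$ at every matrix with $\sigma_1>\sigma_2$. In order $2j$ the norm is $(2j)!\,\mathrm{Cat}_{j-1}/(\sigma_1-\sigma_2)^{2j-1}$, where $\mathrm{Cat}_{j-1}$ is a Catalan number. For every simple interior singular value we determine the norm within a factor of $3$, uniformly in the order, the index and the dimensions. These bounds improve Kato's estimate by a factor of order $n^{3/2}$, which is optimal.

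## 1. Introduction

The response of singular values to a perturbation governs the stability of condition numbers, of low-rank approximations and of Lipschitz constants of linear maps. For example, suppose that a parameter matrix $A\in\mathbb R^{p\times q}$ receives an update $E$. If $\sigma_k$ is simple and positive and $E$ is small, then
$$\sigma_k(A+E)=\sum_{n\ge0}\frac1{n!}D^n\sigma_k(A)[E,\dots,E].$$
To use a truncation of this series, one needs a formula for the terms that are kept and a bound for those that are dropped.

Luo, O'Riordan and McDermott (2025, Theorem 4.2) state a formula for the $n$-th term, assuming that all non-zero singular values are simple. They deduce a Kronecker-product form of the Hessian. From order three on, their general formula omits terms (Example 7.1). Kato's expansion supplies those terms, but it does not show how large their sum can be.

We give a formula of a different kind, in which the cancellation has already been carried out and the dependence on $E$ is contained in a positive measure. It holds under a weaker hypothesis and yields optimal bounds in every order.

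### 1.1 Perturbation Theory

Three lines of work are closest to ours.

**Analytic perturbation theory** (Kato, 1995, Ch. II, §2) expresses the $n$-th eigenvalue coefficient of a linear pencil through $\binom{2n-2}{n-1}$ products of projectors, perturbations and powers of the reduced resolvent. If $\delta$ is the distance from $\sigma_k$ to the other singular values and to zero, Kato's estimate (Ch. II, §3.5) gives
$$|D^n\sigma_k(A)[E,\dots,E]|\le n!\,(2/\delta)^{n-1}\|E\|^n. \tag{1.1}$$
The standard $2\times2$ example has the same exponential rate, but falls short of (1.1) by a factor of order $n^{3/2}$. All-order bounds for more general operator families appear in Chernov and Lê (2023) and Garrigue and Stamm (2024). We know of no earlier determination of the optimal constants for general $n$.

**The calculus of spectral functions** gives Hessians of symmetric functions of eigenvalues (Lewis and Sendov, 2001) and formulas for higher derivatives (Sendov, 2007). Its subject is the existence and algebraic form of the derivatives.

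**Positivity theorems for Hermitian pencils** include Stahl's proof of the BMV conjecture (Stahl, 2013; Eremenko, 2015). Stahl cuts the spectral curve according to the sign of the imaginary part of a linear function. Lemma 3.3 adapts this idea, with a family of conics in place of his lines. Heinävaara (2025, Theorems 1.4 and 1.7) represents trace functions of a pencil by a positive planar measure, whose density is a sum of absolute imaginary parts of pencil eigenvalues. Theorem 3.1 below is a variant of the formulas of these authors. The principal new result is Theorem 3.2, whose measure is one-dimensional and is tied to a spectral gap.

### 1.2 Schematic Overview

Like Luo et al., we pass to a self-adjoint problem by a classical embedding (Stewart and Sun, 1990). Throughout, $r=\min(p,q)$ and $\|\cdot\|$ is the spectral norm.

**Theorem 1.1 (Jordan–Wielandt Embedding).** *The symmetric matrix*
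$$\mathcal T(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}$$
*has eigenvalues $\pm\sigma_1,\dots,\pm\sigma_r$ and $|p-q|$ further zeros. In particular, $\|\mathcal T(A)\|=\|A\|$.*

Thus $\sigma_1+\dots+\sigma_k$ is the sum of the eigenvalues of $\mathcal T(A)$ above a gap. From its Taylor coefficients we form a series in derivatives of Legendre polynomials. The maximum principle shows that this series is non-negative, and a variational inequality shows that its integral is at most $k$. Orthogonality then recovers each derivative as an average.

### 1.3 Contributions

Let $P_n$ be the Legendre polynomial of degree $n$. For $n\ge2$ put
$$g_n(y)=\int_y^1P_{n-1}(s)\,ds,\qquad c_n=\max_{|y|\le1}|g_n(y)|. \tag{1.2}$$
We will see that $c_n\sim\sqrt{2/\pi}\,n^{-3/2}$.

1. **Positive Formula in All Orders** (Theorem 4.1). If $\sigma_k>\sigma_{k+1}$ and $\|E\|\le1$, there is a probability measure $\mu$ on $[-1,1]$ such that, for all $n\ge2$,
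$$D^n(\sigma_1+\dots+\sigma_k)(A)[E,\dots,E]=k\,n!\Big(\frac2{\sigma_k-\sigma_{k+1}}\Big)^{n-1}\int g_n\,d\mu .$$

2. **Exact Norms for the Largest Singular Value** (Theorem 5.1). At every matrix with $r\ge2$ and $\sigma_1>\sigma_2$,
$$\max_{\|E\|\le1}|D^n\sigma_1(A)[E,\dots,E]|=n!\,c_n\Big(\frac2{\sigma_1-\sigma_2}\Big)^{n-1}.$$
We also find the worst-case Taylor remainders exactly.

3. **Optimal Order for Interior Singular Values** (Theorem 6.1). For a simple $\sigma_k$ with $1<k<r$, the corresponding maximum lies between $n!\,c_n(2/\delta)^{n-1}$ and three times that number.

## 2. Fréchet Derivative and Norm Convention

### 2.1 Differentiability Condition

Let $A=\sum_{i\le r}\sigma_iu_iv_i^\top$ be a singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_r\ge\sigma_{r+1}:=0$. Write
$$\Phi_k=\sigma_1+\dots+\sigma_k,\qquad \gamma_k=\sigma_k-\sigma_{k+1},\qquad m_k=\tfrac12(\sigma_k+\sigma_{k+1}),$$
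and $\Phi_0=0$. The function $\Phi_k$ is the Ky Fan $k$-norm. The numbers $\gamma_k$ and $m_k$ always refer to the unperturbed matrix.

**Assumption 2.1 (One Spectral Gap).** The index $k\in\{1,\dots,r\}$ satisfies $\gamma_k>0$.

Under this assumption the Riesz projector for the $k$ largest eigenvalues of $\mathcal T(A)$ is real-analytic near $A$, and hence so is $\Phi_k$. Singular values on either side of the gap may be repeated.

### 2.2 Norm of a Derivative

For a function $f$ that is analytic near $A$, set
$$f^{(n)}[E]=\frac1{n!}D^nf(A)[E,\dots,E],\qquad \|D^nf(A)\|=n!\max_{\|E\|\le1}|f^{(n)}[E]| .$$
So $f^{(n)}[E]$ is the coefficient of $t^n$ in $f(A+tE)$, and we measure a derivative by its norm as a homogeneous polynomial. Mixed derivatives are recovered by polarization:
$$D^nf(A)[E_1,\dots,E_n]=2^{-n}\sum_{\varepsilon\in\{\pm1\}^n}\varepsilon_1\cdots\varepsilon_n\,f^{(n)}\Big[\sum_i\varepsilon_iE_i\Big].$$
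By the chain rule, formulas along lines therefore determine the expansion along every analytic path.

### 2.3 The Two-by-Two Model

For $y\in[-1,1]$ define
$$R_y=\begin{bmatrix}-y&\sqrt{1-y^2}\\ \sqrt{1-y^2}&y\end{bmatrix},\qquad Q_y(t)=\sqrt{1-2yt+t^2},$$
with $Q_y(0)=1$. The matrix $R_y$ is orthogonal, and $\operatorname{diag}(1,-1)+tR_y$ has eigenvalues $\pm Q_y(t)$.

The function $Q_y$ is holomorphic and zero-free for $|t|<1$, where $1/Q_y(t)=\sum_{j\ge0}P_j(y)t^j$. Integrating $\partial_yQ_y=-t/Q_y$ and using $Q_{\pm1}(t)=1\mp t$ gives
$$Q_y(t)=1-yt+\sum_{n\ge2}g_n(y)t^n,\qquad g_n(\pm1)=0. \tag{2.1}$$
Integration by parts and the orthogonality of the Legendre polynomials give
$$\int_{-1}^1g_n(y)P'_{j-1}(y)\,dy=\frac{2}{2n-1}\,\delta_{nj}\qquad(n,j\ge2). \tag{2.2}$$

**Lemma 2.2 (Model Perturbation).** *Let $j<r$ and $\gamma_j>0$. The matrix $E_{j,y}=[u_j\ u_{j+1}]\,R_y\,[v_j\ v_{j+1}]^\top$ has norm $1$. For real $t$, the singular values of $A+tE_{j,y}$ are the $\sigma_i$ with $i\ne j,j+1$, together with*
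$$\Big|m_j\pm\frac{\gamma_j}2\,Q_y(2t/\gamma_j)\Big|.$$

*Proof.* In the singular bases of $A$, only one $2\times2$ diagonal block changes. It becomes the symmetric matrix $m_jI+\frac{\gamma_j}2\operatorname{diag}(1,-1)+tR_y$. ∎

## 3. Integral Form of the Eigenvalue Expansion

In this section $H$ and $V$ are Hermitian $N\times N$ matrices, and $H$ is invertible with exactly $k\ge1$ positive eigenvalues. Eigenvalues are counted with algebraic multiplicity. Let
$$K(t)=\sum_{n\ge0}K_nt^n$$
be the sum of the eigenvalues of $H+tV$ with positive real part.

For real $s$ we have $\|(H-isI)^{-1}\|\le\|H^{-1}\|$. Hence no eigenvalue of $H+tV$ meets the imaginary axis in the disc $|t|\,\|V\|\,\|H^{-1}\|<1$, and $K$ is holomorphic there. The coefficients $K_n$ are real.

**Theorem 3.1 (Closed Form of the Coefficients).** *Let $Z(x)=H^{-1}(xI-V)$. For every $n\ge2$,*
$$K_n=\frac1{\pi(n-1)}\int_{-\|V\|}^{\|V\|}\ \sum_{\substack{w\in\operatorname{spec}Z(x)\\ \operatorname{Im}w>0}}\operatorname{Im}(w^{n-1})\,dx. \tag{3.1}$$

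*Proof.* **Splitting the Spectrum.** If $Z(x)\psi=w\psi$ and $\|\psi\|=1$, then
$$w\,\langle\psi,H\psi\rangle=x-\langle\psi,V\psi\rangle .$$
So $w$ is non-real when $\operatorname{Im}x>0$, and $w$ is real when $x$ is real with $|x|>\|V\|$. It follows that
$$F(x)=\sum_{w\in\operatorname{spec}Z(x),\ \operatorname{Im}w>0}w^{n-1}$$
is holomorphic in the upper half-plane. The function $w\mapsto\operatorname{Im}(w^{n-1})\mathbf 1_{\{\operatorname{Im}w>0\}}$ is continuous on $\mathbb C$. Therefore $\operatorname{Im}F$ extends continuously to the real axis. There it equals the integrand of (3.1), which vanishes for $|x|>\|V\|$.

**Expanding at Infinity.** By Rellich's theorem (Kato, 1995, Ch. II, §6), the eigenvalues of $H+tV$ near $t=0$ are holomorphic functions $\lambda_1(t),\dots,\lambda_N(t)$ with real Taylor coefficients. Number them so that $\lambda_j(0)>0$ exactly for $j\le k$. For large $w$,
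$$\det(wH+V-xI)=\prod_j\big(w\lambda_j(1/w)-x\big).$$
Each map $w\mapsto w\lambda_j(1/w)$ has an inverse $w_j(x)\sim x/\lambda_j(0)$ near infinity, with real Laurent coefficients. For large $x$, the $w_j(x)$ are the eigenvalues of $Z(x)$.

Taking $x$ on the positive imaginary axis and using the identity theorem, we find $F=\sum_{j\le k}w_j^{\,n-1}$ for large $x$ in the upper half-plane. This Laurent series has real coefficients, and its coefficient of $1/x$ is
$$\sum_{j\le k}\frac1{2\pi i}\oint w^{n-1}\,d\big(w\lambda_j(1/w)\big)=(1-n)K_n .$$

**Applying Cauchy's Theorem.** The integral of $F$ over a large counterclockwise upper semicircle thus has imaginary part $\pi(1-n)K_n$. Close the contour along $\operatorname{Im}x=\epsilon$, take imaginary parts and let $\epsilon\downarrow0$. This gives $\int_{\mathbb R}\operatorname{Im}F\,dx=\pi(n-1)K_n$. ∎

**Theorem 3.2 (Positive Representation of the Coefficients).** *Suppose that $H^2\succeq I$ and $\|V\|\le1$. Then there is a probability measure $\mu$ on $[-1,1]$ such that*
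$$K_n=k\int g_n\,d\mu\qquad\text{for all }n\ge2 .$$
*The restriction of $\mu$ to $(-1,1)$ is unique. If $\|V\|<1$, this restriction has density $\omega/k$, where*
$$\omega(y)=\sum_{n\ge2}\big(n-\tfrac12\big)K_nP'_{n-1}(y). \tag{3.2}$$

**Sketch of the Argument.** When $\|V\|<1$, the $K_n$ decay geometrically. Since $|P'_j|\le j(j+1)/2$ on $[-1,1]$, the series (3.2) converges uniformly. By (2.2),
$$K_n=\int_{-1}^1g_n\,\omega\,dy\qquad(n\ge2). \tag{3.3}$$
What has to be proved is that $\omega\ge0$ and $\int\omega\le k$. These are the next two lemmas.

**Lemma 3.3 (Positivity of the Density).** *If $H^2\succeq I$ and $\|V\|<1$, then $\omega\ge0$ on $[-1,1]$.*

*Proof.* By continuity it suffices to treat $y=\cos\theta$ with $0<\theta<\pi$. Write $Q=Q_y$, choose $\rho$ with $\|V\|<\rho<1$, and put
$$\Omega=\{|w|<1,\ \operatorname{Im}w>0\},\qquad \Omega_\rho=\{w\in\Omega:|w|>\rho\}.$$

**Constructing a Subharmonic Function.** For $|w|<1$ let
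$$M(w)=\frac{wH+V}{Q(w)},\qquad h(w)=\sum_{\zeta\in\operatorname{spec}M(w)}\max(\operatorname{Im}\zeta,0).$$
The function $h$ is continuous. It vanishes on $(-1,1)$, where $M$ is Hermitian. In terms of exterior powers and the spectral radius,
$$h(w)=\max_{0\le l\le N}\log\operatorname{spr}\big(\Lambda^le^{-iM(w)}\big).$$
The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini, 1968). Hence $h$ is subharmonic.

**Identifying $h$ Near the Circle.** Let $w\in\Omega_\rho$, and let $x$ be an eigenvalue of $wH+V$ with unit eigenvector $\psi$. Then
$$x^2=\langle\psi,(wH+V)^2\psi\rangle=w^2\|H\psi\|^2+w\langle\psi,(HV+VH)\psi\rangle+\|V\psi\|^2,$$
and so
$$\operatorname{Im}\frac{x^2}w=\operatorname{Im}w\,\Big(\|H\psi\|^2-\frac{\|V\psi\|^2}{|w|^2}\Big)>0 .$$
Take $\sqrt w$ in the open first quadrant. Then $z=x/\sqrt w$ lies in the open first or third quadrant.

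The function $\eta=Q(w)/\sqrt w$ satisfies $\operatorname{Im}\eta^2=\operatorname{Im}(w+1/w)<0$ on the connected set $\Omega$, and $\eta\sim1/\sqrt w$ near $0$. Hence $\eta$ lies in the open fourth quadrant.

Now $x/w=z/\sqrt w$ and $x/Q=z/\eta$. If $z$ is in the first quadrant, then $\operatorname{Re}(x/w)$ and $\operatorname{Im}(x/Q)$ are both positive. If $z$ is in the third quadrant, both are negative. Since the numbers $x/w$ are the eigenvalues of $H+V/w$, we obtain
$$h(w)=\operatorname{Im}\frac{wK(1/w)}{Q(w)}\qquad(w\in\Omega_\rho). \tag{3.4}$$

**Applying the Maximum Principle.** In the annulus $\rho<|w|<1$, split the Laurent series as
$$\frac{wK(1/w)}{Q(w)}=f(w)+G(1/w),\qquad G(w)=\sum_{j\ge1}d_jw^j,\qquad d_j=\sum_{n\ge j+1}K_nP_{n-1-j}(y).$$
Here $f$ is holomorphic for $|w|<1$, $G$ is holomorphic for $|w|<1/\rho$, and both have real coefficients. The function
$$U=h-\operatorname{Im}f+\operatorname{Im}G$$
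is subharmonic on $\Omega$ and tends to $0$ at each point of $(-1,1)$. By (3.4),
$$U(w)=\operatorname{Im}\big(G(w)+G(1/w)\big)\qquad(w\in\Omega_\rho),$$
so $U$ also tends to $0$ at each point of the closed upper semicircle. Thus $U\le0$ on $\Omega$. In particular,
$$U(se^{i\theta})=\sum_{j\ge1}d_j(s^j-s^{-j})\sin j\theta\le0\qquad(\rho<s<1).$$
Divide by $s-1$ and let $s\uparrow1$. This gives
$$\sum_{j\ge1}j\,d_j\sin j\theta\ge0. \tag{3.5}$$

**Recognizing the Density.** We use the generating functions
$$\sum_{j\ge1}w^j\sin j\theta=\frac{w\sin\theta}{Q^2},\qquad\sum_{l\ge0}(2l+1)P_l(y)w^l=\frac{1-w^2}{Q^3}.$$
Differentiating the first in $w$ and the second in $y$ yields
$$\frac1Q\sum_{j\ge1}jw^j\sin j\theta=\sin\theta\,\frac{w(1-w^2)}{Q^5}=\frac{\sin\theta}3\sum_{l\ge1}(2l+1)P_l'(y)w^l .$$
Comparing coefficients of $w^{n-1}$, we get
$$\sum_{j=1}^{n-1}j\sin(j\theta)\,P_{n-1-j}(y)=\frac{\sin\theta}3(2n-1)P'_{n-1}(y).$$
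Multiply by $K_n$ and sum over $n\ge2$. The double series converges absolutely, so the left side of (3.5) equals $\frac23\,\omega(y)\sin\theta$. ∎

**Lemma 3.4 (Total Mass).** *If $H^2\succeq I$ and $\|V\|<1$, then $\int_{-1}^1\omega\,dy\le k$.*

*Proof.* **Expressing the Mass by Traces.** Put
$$J(V)=\sum_{n\ge1}(2n-1)K_n=2K'(1)-K(1)+K(0).$$
Replacing $V$ by $-V$ multiplies $K_n$ by $(-1)^n$. Since $P_{n-1}(1)-P_{n-1}(-1)=1+(-1)^n$, we have
$$\int_{-1}^1\omega\,dy=\tfrac12\big(J(V)+J(-V)\big).$$
It therefore suffices to prove $J(V)\le k$.

Let $X=H+V$ and $Y=H-V$. Let $\Pi$ be the positive spectral projector of $X$, which has rank $k$. Then $K(1)=\operatorname{tr}\Pi X$ and $K'(1)=\operatorname{tr}\Pi V$, so
$$J(V)=K(0)-\operatorname{tr}\Pi Y. \tag{3.6}$$

**Compressing to the Positive Subspace.** A subscript $1$ denotes compression to the range of $\Pi$. We have $XY+YX=2(H^2-V^2)\succ0$, and $X$ commutes with $\Pi$. Hence $X_1Y_1+Y_1X_1\succ0$. As $X_1\succ0$, testing this inequality on the eigenvectors of $Y_1$ shows that $Y_1\succ0$.

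Choose an orthonormal eigenbasis $\psi_1,\dots,\psi_k$ of $H_1$, with eigenvalues $a_i$, and put $\beta_i=\langle\psi_i,V\psi_i\rangle$. Positivity of $X_1$ and $Y_1$ gives $a_i>|\beta_i|$. Moreover,
$$(H-a_iI)\psi_i=(I-\Pi)H\psi_i=-(I-\Pi)V\psi_i .$$
The residual $s_i=\|(H-a_iI)\psi_i\|$ therefore satisfies
$$s_i^2\le1-\beta_i^2\le(1-\beta_i)(1+a_i). \tag{3.7}$$

**Bounding the Unperturbed Sum.** This step is a trace form of Lehmann's eigenvalue bounds (Lehmann, 1963), and we include its proof. The matrix $B=H+I$ has exactly $k$ positive eigenvalues, and $\langle\psi_i,B\psi_j\rangle=(1+a_i)\delta_{ij}$.

If $\xi$ is $B$-orthogonal to all the $\psi_i$, then $\langle\xi,B\xi\rangle\le0$. Otherwise $B$ would be positive definite on a subspace of dimension $k+1$. Every vector is such a $\xi$ plus a combination of the $\psi_i$, so
$$B\preceq C:=\sum_{i=1}^k\frac{B\psi_i\psi_i^*B}{1+a_i}.$$
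Take the trace against the positive spectral projector of $H$ and use $C\succeq0$:
$$K(0)+k\le\operatorname{tr}C=\sum_{i=1}^k\Big(1+a_i+\frac{s_i^2}{1+a_i}\Big).$$
By (3.7), $K(0)\le\sum_i(a_i+1-\beta_i)=k+\operatorname{tr}\Pi Y$. With (3.6) this gives $J(V)\le k$. ∎

*Proof of Theorem 3.2.* Suppose first that $\|V\|<1$. By Lemmas 3.3 and 3.4, $k^{-1}\omega\,dy$ is a positive measure of mass at most $1$. Place the missing mass at $y=1$, where every $g_n$ vanishes, and apply (3.3).

If $\|V\|=1$, apply this to $sV$ with $0<s<1$. We obtain probability measures $\mu_s$ with $s^nK_n=k\int g_n\,d\mu_s$. Any weak limit point as $s\uparrow1$ has the required property.

Finally, $g_n$ has degree $n$ and is divisible by $1-y^2$. The $K_n$ therefore determine all moments of $(1-y^2)\,d\mu$, which proves uniqueness on $(-1,1)$. ∎

## 4. Higher-Order Spectral Variations

We now transfer Theorems 3.1 and 3.2 to rectangular matrices.

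**Theorem 4.1 (Spectral Variations as Averages of Two-by-Two Models).** *Let $A\in\mathbb R^{p\times q}$ and $k$ satisfy Assumption 2.1, and let $\|E\|\le1$.*

**(i) Closed Form.** *For $n\ge2$,*
$$\Phi_k^{(n)}[E]=\frac1{\pi(n-1)}\int_{-1}^1\sum_{\operatorname{Im}w>0}\operatorname{Im}(w^{n-1})\,dx,$$
*where $w$ runs over the eigenvalues of $(\mathcal T(A)-m_kI)^{-1}(xI-\mathcal T(E))$.*

**(ii) Positive Form.** *There is a probability measure $\mu_k$ on $[-1,1]$, depending on $A$ and $E$ but not on $n$, such that*
$$\Phi_k^{(n)}[E]=k\Big(\frac2{\gamma_k}\Big)^{n-1}\int g_n\,d\mu_k\qquad(n\ge2). \tag{4.1}$$

**(iii) Finite Perturbations.** *For real $t$ with $\tau=2t/\gamma_k\in[-1,1]$,*
$$\Phi_k(A+tE)=\Phi_k(A)+t\sum_{i\le k}u_i^\top Ev_i+\frac{k\gamma_k}2\int\big(Q_y(\tau)-1+y\tau\big)\,d\mu_k(y).$$

*Proof.* Put $H=\frac2{\gamma_k}(\mathcal T(A)-m_kI)$ and $V=\mathcal T(E)$. By Theorem 1.1, $H$ has exactly $k$ positive eigenvalues, $H^2\succeq I$ and $\|V\|\le1$. For real $|t|<\gamma_k/2$, no eigenvalue of $\mathcal T(A+tE)$ equals $m_k$, so
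$$\Phi_k(A+tE)=km_k+\frac{\gamma_k}2K(2t/\gamma_k).$$
Thus $\Phi_k^{(n)}[E]=(2/\gamma_k)^{n-1}K_n$ for $n\ge1$. Parts (i) and (ii) now follow from Theorems 3.1 and 3.2.

The coefficient $K_1$ is the trace of $V$ on the positive spectral subspace of $H$. This subspace has the orthonormal basis $(u_i,v_i)/\sqrt2$, $i\le k$, so $K_1=\sum_{i\le k}u_i^\top Ev_i$. Summing (4.1) by means of (2.1) proves (iii) for $|\tau|<1$. The endpoints follow by continuity. ∎

**Remark 4.2 (Individual and Repeated Singular Values).** If $\sigma_k$ is simple and positive, then $\sigma_k=\Phi_k-\Phi_{k-1}$ and the theorem applies to both terms. For $n\ge2$,
$$\sigma_k^{(n)}[E]=k\Big(\frac2{\gamma_k}\Big)^{n-1}\!\int g_n\,d\mu_k-(k-1)\Big(\frac2{\gamma_{k-1}}\Big)^{n-1}\!\int g_n\,d\mu_{k-1},$$
where the last term is absent for $k=1$. This covers every singular value considered by Luo et al., with no condition on the multiplicities of the others. Differences $\Phi_k-\Phi_j$ likewise give the derivatives of the sum of any isolated cluster of positive singular values.

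**Corollary 4.3 (Sharp Bound for Ky Fan Norms).** *Under Assumption 2.1, for all $n\ge2$,*
$$\|D^n\Phi_k(A)\|\le k\,n!\,c_n(2/\gamma_k)^{n-1}.$$
*Equality holds if $r\ge2k$ and $\sigma_1=\dots=\sigma_k>\sigma_{k+1}=\dots=\sigma_{2k}$.*

*Proof.* The bound follows from (4.1). In the equality case, let $E$ act as $R_y$ on each pair of singular directions $(i,k+i)$, $i\le k$, and as zero elsewhere. Then $\|E\|=1$. As in Lemma 2.2,
$$\Phi_k(A+tE)=km_k+\frac{k\gamma_k}2Q_y(2t/\gamma_k).$$
Choose $y$ with $|g_n(y)|=c_n$. ∎

## 5. Special Case ($k=1$): Exact Norms for the Largest Singular Value

For $k=1$, the equality condition in Corollary 4.3 asks only for the gap.

**Theorem 5.1 (Exact Derivative Norms and Taylor Remainders).** *Let $r\ge2$ and $\gamma=\sigma_1-\sigma_2>0$. For every $n\ge2$,*
$$\|D^n\sigma_1(A)\|=n!\,c_n(2/\gamma)^{n-1}. \tag{5.1}$$
*For every $n\ge1$ and $0<\rho<\gamma/2$,*
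$$\max_{\|E\|\le\rho}\Big|\sigma_1(A+E)-\sum_{j=0}^n\sigma_1^{(j)}[E]\Big|=\frac\gamma2\,\max_{|y|\le1}\Big|\sum_{j>n}g_j(y)\Big(\frac{2\rho}\gamma\Big)^j\Big|. \tag{5.2}$$
*Both maxima over $E$ are attained by multiples of the rank-two matrices $E_{1,y}$.*

*Proof.* Equation (5.1) is Corollary 4.3 with $k=1$. For (5.2), apply Theorem 4.1 to $E/\rho$ with $t=\rho$. The remainder equals
$$\frac\gamma2\int\sum_{j>n}g_j(y)(2\rho/\gamma)^j\,d\mu_1(y),$$
which proves the upper bound. By Lemma 2.2, $\sigma_1(A+tE_{1,y})=m_1+\frac\gamma2Q_y(2t/\gamma)$. So for $E=\rho E_{1,y}$ we may take $\mu_1$ to be the point mass at $y$, and the bound is attained. ∎

To evaluate the constants, put
$$b_n=\frac1{\pi(n-1)}\int_{-1}^1(1-x^2)^{(n-1)/2}dx=\frac{\Gamma(\frac{n-1}2)}{2\sqrt\pi\,\Gamma(\frac n2+1)}\sim\sqrt{\frac2\pi}\;n^{-3/2}.$$

**Lemma 5.2 (Size of the Constants).** *For $n\ge2$ we have $c_n\le b_n\le\frac54c_n$, and $b_n/c_n\to1$. For even $n=2j$,*
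$$c_n=b_n=2^{1-n}\,\mathrm{Cat}_{j-1},\qquad \mathrm{Cat}_{j-1}=\frac1j\binom{2j-2}{j-1}.$$

*Proof.* **Upper Bound and Even Orders.** Apply Theorem 3.1 to $H=\operatorname{diag}(1,-1)$ and $V=R_y$, for which $K_n=g_n(y)$. The non-real eigenvalues of $Z(x)$, when present, are $y\pm i\sqrt{1-y^2-x^2}$. Their modulus is $\sqrt{1-x^2}$, so $c_n\le b_n$. For $n=2j$, (2.1) gives
$$|g_n(0)|=\Big|\binom{1/2}j\Big|=b_n=2^{1-n}\mathrm{Cat}_{j-1}.$$

**Odd Orders.** We use the Sonin–Sturm method (Szegő, 1975). Let $n=2j+1$, $\nu=n(n-1)$, $g=g_n$ and $a=4^{-j}\binom{2j}j$. Legendre's equation and the value of $P_{2j}(0)$ give
$$(1-y^2)g''+\nu g=0,\qquad g(0)=0,\qquad|g'(0)|=a .$$
On $[0,1)$, the polar angle of the vector $(g',\sqrt\nu\,g)$ has derivative
$$\sqrt\nu\;\frac{g'^2+\nu g^2/(1-y^2)}{g'^2+\nu g^2}\ge\sqrt\nu .$$
Hence $g'(y_*)=0$ for some $0<y_*\le\pi/(2\sqrt\nu)<1$.

The function $g'^2+\nu g^2/(1-y^2)$ has derivative $2\nu yg^2/(1-y^2)^2\ge0$ on $[0,1)$. Comparing its values at $0$ and $y_*$ gives
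$$\nu c_n^2\ge a^2\Big(1-\frac{\pi^2}{4\nu}\Big).$$
Also $b_n=2/(\pi\nu a)$, and $a^2\ge2/(\pi n)$ by Wallis's inequality. Therefore
$$\frac{b_n}{c_n}\le\Big(1-\frac1n-\frac{\pi^2}{4n^2}\Big)^{-1/2}.$$
The right side tends to $1$ and is less than $5/4$ for $n\ge5$. For $n=3$ we have $g_3=y(1-y^2)/2$, so $c_3=1/(3\sqrt3)$ and $b_3/c_3=2\sqrt3/\pi<5/4$. ∎

In particular, $\|D^n\sigma_1(A)\|$ equals $2/\gamma$, $\ 8/(\sqrt3\,\gamma^2)$, $\ 24/\gamma^3$ and $1440/\gamma^5$ for $n=2,3,4$ and $6$, respectively.

## 6. Special Case ($k\ge2$): Bounds Independent of the Index

Estimating the two terms of Remark 4.2 separately can lose a factor $2k-1$. The closed form (3.1) allows us to remove the dependence on $k$.

**Theorem 6.1 (Derivative Norms of Interior Singular Values).** *Let $2\le k\le r$ and $\delta=\min(\gamma_{k-1},\gamma_k)>0$. For $n\ge2$ and $\ell=\lfloor n/2\rfloor$,*
$$\frac{\|D^n\sigma_k(A)\|}{n!}\le b_n\left[\Big(\frac2{\gamma_{k-1}}\Big)^{n-1}+\Big(\frac2{\gamma_k}\Big)^{n-1}+2(\ell-1)\Big(\frac2{\sqrt3\,\delta}\Big)^{n-1}\right]. \tag{6.1}$$
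*If $k<r$, then*
$$1\le\frac{\|D^n\sigma_k(A)\|}{n!\,c_n(2/\delta)^{n-1}}\le3, \tag{6.2}$$
*and this ratio tends to $1$ as $n\to\infty$ whenever $\gamma_{k-1}\ne\gamma_k$. The upper bound in (6.2) also holds for $k=r$.*

The proof rests on the fact that at most one eigenvalue in (3.1) can be large.

**Lemma 6.2 (One Dominant Eigenvalue).** *Let $\alpha>1$ and $\ell\ge1$. Suppose that the spectrum of $H$ lies in $(-\infty,-1]\cup\{1\}\cup[\alpha,\infty)$, that $1$ is a simple eigenvalue, and that $H$ has at most $\ell$ negative eigenvalues. If $\|V\|\le1$, then for $n\ge2$,*
$$|K_n|\le b_n\big(1+(\ell-1)\alpha^{-(n-1)/2}\big).$$

*Proof.* **Finding a Neutral Subspace.** Fix $x\in[-1,1]$ and write $Z=Z(x)$. Let $L$ be the sum of the generalized eigenspaces of $Z$ for the eigenvalues with positive imaginary part. We may assume $L\neq0$. Let the columns of $B$ be an orthonormal basis of $L$, and write $ZB=BC$.

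Since $HZ=xI-V$ is Hermitian, the matrix $G=B^*HB$ satisfies
$$GC=B^*(xI-V)B=C^*G .$$
The spectra of $C$ and $C^*$ are disjoint, so $G=0$. Thus the quadratic forms of both $H$ and $xI-V$ vanish on $L$. In particular, $L$ meets the positive spectral subspace of $H$ only in $0$, and so $\dim L\le\ell$.

**Bounding the Singular Values of $C$.** A unit vector $\psi\in L$ has $\langle\psi,V\psi\rangle=x$. Hence
$$\|Z\psi\|^2\le\|HZ\psi\|^2=\|V\psi\|^2-x^2\le1-x^2 .$$
Let $e$ be an eigenvector of $H$ for the eigenvalue $1$. If $\xi\in L$ is orthogonal to $e$, then
$$0\le\langle\xi,(H+I)(H-\alpha I)\xi\rangle=\|H\xi\|^2-\alpha\|\xi\|^2 .$$
The condition $Z\psi\perp e$ defines a subspace of $L$ of codimension at most one. For unit vectors in this subspace, taking $\xi=Z\psi$ gives $\|Z\psi\|^2\le(1-x^2)/\alpha$.

So the largest singular value of $C$ is at most $\sqrt{1-x^2}$, and all the others are at most $\sqrt{(1-x^2)/\alpha}$.

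**Integrating.** By Weyl's inequality (Weyl, 1949), the eigenvalues $w_i$ of $C$ satisfy
$$\sum_i|w_i|^{n-1}\le\sum_i\sigma_i(C)^{n-1}\le(1-x^2)^{(n-1)/2}\big(1+(\ell-1)\alpha^{-(n-1)/2}\big).$$
Insert this in (3.1). ∎

*Proof of Theorem 6.1.* Let $\|E\|\le1$, $T=\mathcal T(A)$ and $V=\mathcal T(E)$. For small real $t$, $\lambda(t)=\sigma_k(A+tE)$ is a simple eigenvalue of $T+tV$. It has an analytic eigenvector $\sum_jt^j\psi_j$ with $\|\psi_0\|=1$.

**Reducing the Dimension.** We use Wigner's $2n+1$ rule, in a form that preserves both gaps. Let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $T$ for the eigenvalues above and below $\sigma_k$. Let $\widetilde T$ and $\widetilde V$ be the compressions of $T$ and $V$ to
$$W=\operatorname{span}\{\psi_0\}\oplus\operatorname{span}\{\Pi_+\psi_j:1\le j\le\ell\}\oplus\operatorname{span}\{\Pi_-\psi_j:1\le j\le\ell\}.$$
The matrix $\widetilde T$ is block diagonal. Its spectrum consists of the simple eigenvalue $\sigma_k$, at most $\ell$ eigenvalues $\ge\sigma_{k-1}$, and at most $\ell$ eigenvalues $\le\sigma_{k+1}$. Let $\widetilde\lambda(t)$ be the eigenvalue branch of $\widetilde T+t\widetilde V$ through $\sigma_k$.

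The vector $\varphi(t)=\sum_{j\le\ell}t^j\psi_j$ lies in $W$ and satisfies
$$(T+tV-\lambda(t)I)\varphi(t)=O(t^{\ell+1}).$$
The same estimate holds for the compressed pencil. In both pencils, the eigenvalues other than the branch through $\sigma_k$ stay away from $\lambda(t)$. So in each pencil, the component of $\varphi(t)$ orthogonal to the eigenvector of that branch is $O(t^{\ell+1})$.

The Rayleigh quotient of $\varphi(t)$ is the same for both pencils, and it is therefore within $O(t^{2\ell+2})$ of both $\lambda(t)$ and $\widetilde\lambda(t)$. Since $2\ell+2>n$, the two branches have the same coefficient of $t^n$.

**Treating the Two Gaps.** Let $S_+(t)$ be the sum of the eigenvalues of $\widetilde T+t\widetilde V$ that are $\ge\widetilde\lambda(t)$. Let $S_-(t)$ be the sum of those that are $\le\widetilde\lambda(t)$. Then
$$\widetilde\lambda(t)=S_+(t)+S_-(t)-\operatorname{tr}(\widetilde T+t\widetilde V),$$
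and the trace is affine in $t$.

Apply Lemma 6.2 to $H=\frac2{\gamma_k}(\widetilde T-m_kI)$ and $\widetilde V$, with $\alpha=1+2\gamma_{k-1}/\gamma_k$. As $\gamma_k^2\alpha\ge3\delta^2$, the coefficient of $t^n$ in $S_+$ has modulus at most
$$b_n\left[\Big(\frac2{\gamma_k}\Big)^{n-1}+(\ell-1)\Big(\frac2{\sqrt3\,\delta}\Big)^{n-1}\right].$$
For $S_-$, use $H=\frac2{\gamma_{k-1}}(m_{k-1}I-\widetilde T)$ and $-\widetilde V$. This gives the same bound with the two gaps exchanged. Adding the bounds proves (6.1).

**Comparing with the Model.** For all $n\ge2$ we have $(\ell-1)3^{-(n-1)/2}\le3^{-3/2}$. By (6.1) and Lemma 5.2, the ratio in (6.2) is at most $\frac54\cdot2\,(1+3^{-3/2})<3$.

Now let $k<r$. Apply Lemma 2.2 with $j=k$ and with $j=k-1$. Since $\sigma_k$ is simple and positive,
$$\sigma_k^{(n)}[E_{k,y}]=(2/\gamma_k)^{n-1}g_n(y),\qquad\sigma_k^{(n)}[E_{k-1,y}]=-(2/\gamma_{k-1})^{n-1}g_n(y).$$
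This proves the lower bound in (6.2). If the gaps differ, the bracket in (6.1) is $(1+o(1))(2/\delta)^{n-1}$. Since $b_n/c_n\to1$, the ratio then tends to $1$. ∎

## 7. Exact Examples

In both examples $A$ is positive definite and $E$ is symmetric, so for small $t$ the singular values of $A+tE$ are its eigenvalues. Consider a simple eigenvalue with unit eigenvector $\psi$ and reduced resolvent $S$. The classical third-order coefficient (Kato, 1995, Ch. II, §2) is
$$\lambda^{(3)}=\langle\psi,ESESE\psi\rangle-\langle\psi,E\psi\rangle\,\langle\psi,ES^2E\psi\rangle. \tag{7.1}$$

**Example 7.1 (The Third-Order Term).** Take
$$A=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad E=\begin{bmatrix}1&1\\1&0\end{bmatrix}.$$
Then
$$\sigma_1(A+tE)=\tfrac12\Big(3+t+\sqrt{1+2t+5t^2}\Big)=2+t+t^2-t^3+O(t^4).$$
The embedding acts as $A+tE$ on vectors of the form $(\xi,\xi)$. The formula of Luo et al. (2025, Theorem 4.2) therefore reduces here to the first term of (7.1), which is $E_{12}E_{22}E_{21}=0$. The true coefficient is $-1$.

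**Example 7.2 (The Factor in (6.2) Cannot Be One).** Take $A=\operatorname{diag}(3,2,1)$ and $k=2$, so that $\delta=1$. Put $f_\pm=(e_1\pm e_3)/\sqrt2$. Let $E$ act as $R_{1/3}$ in the basis $(e_2,f_+)$, and let $Ef_-=f_-$.

Then $\|E\|=1$, $\langle e_2,Ee_2\rangle=-\frac13$ and $SEe_2=\frac{\sqrt8}3f_-$. By (7.1),
$$\sigma_2^{(3)}[E]=\frac89\Big(1+\frac13\Big)=\frac{32}{27}.$$
Since $4c_3=4/(3\sqrt3)$, the ratio in (6.2) is at least $8\sqrt3/9>1.53$. So the identity (5.1) does not extend to interior singular values.

## 8. Conclusion

Under a single gap condition, the nonlinear variation of a Ky Fan norm along a line is a positive mixture of $2\times2$ variations with total mass $k$. This gives formulas for singular-value derivatives of all orders and sharp constants for Ky Fan norms. For $\sigma_1$ it gives the exact derivative norms and worst-case Taylor remainders. For simple interior singular values, the derivative norms are determined up to a universal factor.

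Two questions remain open here. The best upper constant in (6.2) is only located between $8\sqrt3/9$ and $3$. For the smallest singular value our formulas and upper bounds apply, but we do not claim a matching lower bound.
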